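# Recoloring beyond the μ-Calculus: The Janin–Walukiewicz Theorem Fails on Planar Systems and for Every Treewidth Bound k ≥ 2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model checking a family of finite transition systems by recoloring its graph grammar works for every property in monadic second-order logic (MSO). The Janin–Walukiewicz theorem, which is known to hold over all finite systems, suggests that the modal μ-calculus expresses the bisimulation-invariant properties among these. We show that this is false when the width of the grammars is bounded. For every $t$, we give an MSO property over four actions that is bisimulation-invariant among finite systems without a $K_t$ minor, but is not μ-calculus definable on one fixed family of treewidth two. Consider the minor-closed classes that contain all unions of two cycles with one common vertex. It follows that the Janin–Walukiewicz theorem holds for exactly one of them, the class of all graphs. On the others, it cannot be restored by adding finitely many bisimulation-invariant MSO operators that are applied to closed formulae.

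## 1 Introduction

Configurable systems give rise to infinite families of finite labeled transition systems (LTSs). Pettinau and Matheja [14] describe such families by hyperedge replacement grammars (HRGs) and verify them by *recoloring*: they transform the grammar so that every state of every member is marked with the CTL\* formulae it satisfies. How far does this approach reach, and which temporal logic matches it?

There is an obvious candidate. By Courcelle's results [6], grammars can be recolored with any MSO property. Janin and Walukiewicz [12] proved that the bisimulation-invariant MSO properties are those of the modal μ-calculus. Whether this remains true over finite systems was open for decades, until Colcombet, Doumane and Kuperberg [5] proved that it does.

However, the members of an HRG family have bounded treewidth. To recolor with a property, we only need an MSO definition that is correct up to that treewidth. The theorem of [5] says nothing about such definitions. In this paper, we show that the Janin–Walukiewicz theorem is false for every treewidth bound $k\ge2$. It is also false for planar systems, and it stays false if invariance is assumed on any larger class that excludes a minor.

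Our running example is the family of *figure-eights* in Fig. 1. Each member has a hub and two petals that lead back to it.

```
         l           a          l, r
  hub ------>  o  ------>  o  =======>  hub        petal "ad"
         r           b
  hub ------>  o  ------>  hub                     petal "b"
```

*Fig. 1. The figure-eight $8(ad,b)$. All occurrences of "hub" are the same node.*

We interpret the actions $a,b$ as generators of a large finite simple group, and $l,r$ as its identity. Our property says that the closed walks at some reachable node realize the whole group. In general, this is not bisimulation-invariant: after taking the product of a system with the group, every closed walk realizes the identity. We show that *every* bisimilar system in which the property is lost contains a large clique minor. Thus the property is invariant once a minor is excluded. On the other hand, a temporal formula sees only the unfolding of a system. By padding the petals, we prevent it from recognizing where a walk closes.

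**Contributions.** All results concern finite LTSs over four actions.

- For every $t$, we give an MSO property that is bisimulation-invariant among $K_t$-minor-free LTSs (Theorem 1).
- We show that these properties are not μ-calculus definable on figure-eights. For large groups, this persists after adding a given finite set of invariant MSO operators on closed formulae (Theorem 2).
- We determine for which minor-closed classes containing the figure-eights the Janin–Walukiewicz theorem holds (Theorem 3).
- For every bound on the size of grammar rules, we obtain a bisimulation-invariant property outside the μ-calculus with which all grammars within that bound can be recolored (Corollary 1).

**Outline.** Section 2 introduces preliminaries and states the problem. Section 3 proves invariance, and Section 4 proves inexpressibility. Section 5 combines the two. Section 6 discusses related work and concludes. The lemmas are proved in Appendix A.

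## 2 Preliminaries and Formal Problem Statement

### 2.1 Transition Systems and Logics

An *LTS* $H$ has a finite set of nodes and a set of edges $(u,\alpha,v)$ with actions $\alpha\in\{a,b,l,r\}$. Nodes may carry colors from a finite set. Walks in an LTS follow the direction of the edges. Minors, planarity and treewidth refer to the underlying simple undirected graph.

We write $H/{\sim}$ for the quotient of $H$ by bisimilarity. The quotient map $\pi$ sends edges to edges, and every edge leaving $\pi(z)$ is the image of an edge leaving $z$. Hence walks in the quotient can be *lifted* to $H$. Bisimilar nodes of two LTSs have isomorphic reachable parts in the respective quotients.

An MSO formula $\varphi(x)$ is *invariant on* a class of LTSs if it has the same truth value at any two bisimilar nodes of members of that class. For the modal μ-calculus $L_\mu$, we refer to [8]. We use the standard fact that, on trees over a finite ranked alphabet, every closed $L_\mu$ formula is equivalent to a nondeterministic parity tree automaton.

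We also consider extensions of $L_\mu$. An $m$-ary *operator* is an MSO formula $\chi(x)$ over colors $X_1,\dots,X_m$.

**Definition 1.** Let $O$ be a set of operators. The *sentences* of $L_\mu[O]$ are generated by one rule: if $\varphi_1,\dots,\varphi_m$ are sentences ($m\ge0$) and $\chi$ is a closed $L_\mu$ formula over $X_1,\dots,X_m$ or an $m$-ary operator in $O$, then $\chi(\varphi_1,\dots,\varphi_m)$ is a sentence. It is evaluated by giving color $X_i$ to the nodes satisfying $\varphi_i$ and then evaluating $\chi$.

This is the recursive labeling scheme used for CTL\*. Operators can be nested freely, but their arguments contain no free fixed-point variables. The logic $L_\mu[\emptyset]$ is just $L_\mu$.

### 2.2 Families and Recoloring

We use HRGs as in [14]. If all right-hand sides of an HRG have at most $k$ nodes, then its derivation trees are tree decompositions of width less than $k$. The generated LTSs therefore have no $K_{k+1}$ minor.

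To *recolor* an HRG with a property of nodes is to construct an HRG for the same family in which a fresh color marks exactly the nodes with that property. This is effective for every MSO formula $\varphi(x)$. First add the fresh color to the nodes of the rules in all possible ways. Then keep only the graphs in which the color coincides with $\varphi$. The second step is possible because HRG languages are effectively closed under intersection with MSO-definable sets [6].

Let $\Sigma=\{a,b,d\}$. A node has *letter* $a$ or $b$ if it has exactly one outgoing edge, which carries that action. It has letter $d$ if it has exactly two outgoing edges, with actions $l$ and $r$.

**Definition 2.** For $u,v\in\Sigma^+$, the *figure-eight* $8(u,v)$ has a *hub* with letter $d$, and one node for each position of the *petals* $u$ and $v$, with the letter at that position. The $l$-edge of the hub leads to the first position of $u$, and its $r$-edge to the first position of $v$. All edges of a position lead to the next position of its petal, or to the hub if there is none.

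Figure-eights are outerplanar and have treewidth at most two. They are generated by an HRG with seven rules of at most three nodes. The start rule creates the hub, its two successors, and a nonterminal from each successor back to the hub. For each letter, one rule extends a petal and one finishes it.

### 2.3 Formal Problem Statement

> **Expressive completeness on a graph class $\mathcal C$.** Consider the LTSs whose underlying graph belongs to $\mathcal C$. Is every MSO formula that is invariant on these LTSs equivalent on them to a formula of $L_\mu$?

If so, we say that *the Janin–Walukiewicz theorem holds on $\mathcal C$*. This is the formulation of Blumensath and Wolf [2].

We now define our counterexamples. Let $p$ be an odd prime, $q=2^p$, and $\Gamma=\mathrm{SL}_2(\mathbb F_q)$. This is a simple group of order $q(q^2-1)$. Its subgroups were classified by Dickson.

**Fact 1** ([11, Section II.8]).

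1. Every proper subgroup of $\Gamma$ lies in a Borel subgroup or in a dihedral subgroup of order $2(q-1)$ or $2(q+1)$.
2. A Borel subgroup is isomorphic to the group of affine maps $\xi\mapsto\lambda\xi+\beta$ of $\mathbb F_q$ with *multiplier* $\lambda\neq0$. Its translations form a Sylow 2-subgroup of $\Gamma$. Distinct Sylow 2-subgroups of $\Gamma$ intersect trivially.
3. The centralizer of a nontrivial element of odd order is cyclic of order $q-1$ or $q+1$, and both orders occur. The normalizer of this centralizer is dihedral of twice its order.

Choose *weights* $w(a),w(b)\in\Gamma$ of orders $q-1$ and $q+1$. By Fact 1, they generate $\Gamma$. Put $w(l)=w(r)=w(d)=1$. The weight of a walk or word is the product of the weights along it.

**Definition 3.** The *holonomy* $\mathrm{Hol}(H,v)$ is the set of weights of closed walks at $v$. The property $\theta_p$ holds at $v$ if some node reachable from $v$ has holonomy $\Gamma$.

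The holonomy is a submonoid of a finite group, and hence a subgroup. In a strongly connected LTS, the holonomies of all nodes are conjugate.

The property $\theta_p$ is MSO-definable. Indeed, $g\in\mathrm{Hol}(H,v)$ iff $v\in X_g$ holds for every family of sets $(X_h)_{h\in\Gamma}$ such that $v\in X_1$ and every edge $e$ starting in $X_h$ ends in $X_{h\,w(e)}$.

## 3 Invariance of Holonomy under an Excluded Minor

Suppose that a system has smaller holonomy than its quotient. Its nodes can then be labeled by cosets of a proper subgroup, and lifted walks spread over many cosets. We will show that they spread too quickly for a minor-free graph. The difficulty is that the walks generating the holonomy may be arbitrarily long and may cross each other. We therefore first find a minor in which suitable walks become short.

**Definition 4.** Let $\mathcal M$ consist of the Sylow 2-subgroups of $\Gamma$ and its dihedral subgroups of orders $2(q\pm1)$. A subgroup is *tame* if it lies in a member of $\mathcal M$, and *wild* otherwise.

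**Lemma 1.** Distinct members of $\mathcal M$ share at most two elements. A wild subgroup is either $\Gamma$ or a nonabelian subgroup of a Borel subgroup.

The next definition describes edges that can be contracted while retaining almost all information about cosets.

**Definition 5.** A set $F$ of edges is *flat* if there are sets $S(v)\subseteq\Gamma$ of size one or two, one for each node, such that $S(v')=S(v)\,w(e)$ for every edge $e\in F$ from $v$ to $v'$. The *cost* of a walk is the number of its steps along edges outside $F$.

**Lemma 2 (Cheap generators).** Every strongly connected LTS with wild holonomy has a flat set $F$, a node $o$, and at most three closed walks at $o$, each of cost at most 21, whose weights generate a wild subgroup.

The bound depends neither on the LTS nor on $p$. Next, products of polynomially many wild generators spread over exponentially many cosets.

**Lemma 3 (Spreading).** There is an absolute constant $c$ with the following property. Let $\Omega$ be the set of right cosets of a proper subgroup of $\Gamma$, and let $A\subseteq\Gamma$ generate a wild subgroup $L$. Then there are a nonempty $L$-invariant set $\Omega_0\subseteq\Omega$ and a nonempty set $W$ of words over $A$, of length at most $p^c$, such that
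$$\Pr_{u\in W}[\,\omega u=\omega'\,]\le 2/q\qquad\text{for all }\omega\in\Omega_0,\ \omega'\in\Omega .$$

Here and below, probabilities refer to uniform choices.

Given a linear order on the vertices of a graph, $y$ is *weakly $n$-reachable* from $x$ if some path of length at most $n$ from $x$ to $y$ has $y$ as its least vertex.

**Fact 2** ([10, Theorem 1.4]). Let $t\ge4$ and $n\ge1$. Every $K_t$-minor-free graph has a vertex order in which at most $\binom{n+t-2}{t-2}(t-3)(2n+1)$ vertices are weakly $n$-reachable from any one vertex.

**Theorem 1 (Invariance).** For every $t\ge4$, the following holds for all sufficiently large primes $p$. If $H$ is a $K_t$-minor-free LTS and $v$ is a node of $H$, then
$$H,v\models\theta_p\iff H/{\sim},\pi(v)\models\theta_p .$$
In particular, $\theta_p$ is invariant on the $K_t$-minor-free LTSs.

*Proof.* The implication from left to right holds because $\pi$ preserves walks and their weights.

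Conversely, let $D$ be a strongly connected component of $H/{\sim}$ that is reachable from $\pi(v)$ and has holonomy $\Gamma$. Consider the subgraph of $H$ induced by the nodes that are reachable from $v$ and lie over $D$. It is nonempty. Let $H'$ be one of its bottom strongly connected components. For every node $z$ of $H'$, every walk in $D$ from $\pi(z)$ lifts to a walk in $H'$ from $z$.

Fix a node $z_*$ of $H'$. It suffices to show that $\Gamma'=\mathrm{Hol}(H',z_*)$ equals $\Gamma$. Suppose it does not, and let $\Omega$ be its set of right cosets.

*Labeling by cosets.* Put $\kappa(z)=\Gamma' w(x)$, where $x$ is any walk in $H'$ from $z_*$ to $z$. Appending a fixed walk back to $z_*$ shows that this is independent of $x$. Every edge $e$ of $H'$ from $z$ to $z'$ satisfies $\kappa(z')=\kappa(z)w(e)$.

Apply Lemma 2 to $D$ to obtain $F$, the sets $S(\cdot)$, the node $o$ and the closed walks. Apply Lemma 3 to their weights to obtain $\Omega_0$ and $W$. We regard the members of $W$ as closed walks at $o$. Their cost is at most $\ell=21\lceil p^c\rceil$. Let
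$$R=\{z\in H' \mid \pi(z)=o,\ \kappa(z)\in\Omega_0\}.$$
This set is nonempty: $H'$ has a node over $o$, and from there we can lift closed walks of any weight. For $z\in R$ and $u\in W$, fix a lift of $u$ starting in $z$, and denote its endpoint by $zu$. Then $zu\in R$.

*The minor.* Let $G$ be the graph obtained from $H'$ by contracting all edges that lie over $F$. It has no $K_t$ minor. Write $[z]$ for the vertex of $G$ containing $z$. The set $\kappa(z)S(\pi(z))^{-1}\subseteq\Omega$ has at most two elements and does not change along contracted edges. It therefore depends only on $[z]$. Multiplying it by a fixed element of $S(\pi(z))$ gives a set containing $\kappa(z)$. Thus:

$$\text{given }[z]\text{ and }\pi(z),\text{ there are at most two possibilities for }\kappa(z).\tag{1}$$

The lift of $u$ from $z$ projects to a walk of length at most $\ell$ in $G$. Let $T(z,u)$ be the vertex set of this walk. We claim that, for every $z\in R$ and every vertex $y$ of $G$,
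$$\Pr_{u,u'\in W}[\,y\in T(zu,u')\,]\le 4(\ell+1)/q.\tag{2}$$

To see this, fix $u'$. Its steps outside $F$ divide it into at most $\ell+1$ segments, and the lift of each segment stays within one vertex of $G$. Suppose that a segment begins after the prefix $x$ of $u'$. Its lift begins at a node whose image under $\pi$ does not depend on $u$ and whose label is $\kappa(z)w(u)w(x)$. By (1), this node can belong to $y$ for at most two values of $\kappa(z)w(u)$. By Lemma 3, each value has probability at most $2/q$. Summing over the segments proves (2).

*The contradiction.* Order $G$ by Fact 2 with $n=2\ell$. Let $B(z)$ be the set of vertices weakly $2\ell$-reachable from $[z]$. For fixed $t$, both $\ell$ and $|B(z)|$ are bounded by polynomials in $p$, whereas $q=2^p$. Hence, if $p$ is large enough in terms of $t$, (2) gives
$$\Pr_{u,u'\in W}[\,T(zu,u')\cap B(z)\neq\emptyset\,]<1/4\qquad\text{for all }z\in R.$$
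Call $u$ *good at $z$* if $T(zu,u')$ avoids $B(z)$ for more than half of all $u'\in W$. By Markov's inequality, more than half of all $u\in W$ are good at $z$.

Choose $z_0\in R$ and $u_0$ good at $z_0$. Given $u_i$ good at $z_i$, put $z_{i+1}=z_iu_i$. Since two majorities intersect, we can choose $u_{i+1}$ good at $z_{i+1}$ such that $T(z_{i+1},u_{i+1})$ avoids $B(z_i)$.

Let $m_i$ be the least vertex of $T(z_i,u_i)$. If $m_{i+1}\le m_i$, then $m_{i+1}$ is the least vertex of a walk of length at most $2\ell$ from $[z_i]$. It then belongs to $B(z_i)$, contrary to the choice of $u_{i+1}$. Therefore $m_0<m_1<m_2<\cdots$, which is impossible in a finite graph. ∎

## 4 Hiding Holonomy from Temporal Logic

We now pad figure-eights with words of weight 1. This preserves the holonomy at the hub. For a given formula, we can choose the padding so that the formula learns nothing about the original figure-eight.

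**Definition 6.** A *padding* is a morphism $\sigma$ of $\Sigma^*$ specified by words $x,y_a,y_b,y_d$ of weight 1, with $\sigma(c)=x\,c\,y_c$ for $c\in\Sigma$. It acts on figure-eights by
$$\sigma\big(8(u,v)\big)=8\big(y_d\,\sigma(u)\,x,\ \ y_d\,\sigma(v)\,x\big).$$

Each node of $H$ with letter $c$ becomes a *block* of $\sigma(H)$, and every walk through the block passes through the letters of $\sigma(c)$. The block of the hub consists of the new hub, the two displayed copies of $x$, and the two displayed copies of $y_d$. A node of $\sigma(H)$ has *address* $(c,j)$ if it corresponds to position $j$ of $\sigma(c)$ in a block for the letter $c$.

The identity is a padding. The composition $\sigma\tau$ of two paddings is a padding, and $(\sigma\tau)(H)=\sigma(\tau(H))$.

**Definition 7.** A padding $\sigma$ *freezes* a sentence $\varphi$ if the truth value of $\varphi$ at a node of $\sigma(H)$ is a function of the node's address alone, with the same function for all figure-eights $H$.

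If $\sigma$ freezes $\varphi$, then so does every $\sigma\tau$, because the address of a node for $\sigma\tau$ determines its address for $\sigma$. The next two lemmas freeze one further level of a sentence.

**Lemma 4.** Suppose that $\sigma$ freezes $\varphi_1,\dots,\varphi_m$ and that $\chi$ is a closed $L_\mu$ formula over $X_1,\dots,X_m$. Then $\sigma\tau$ freezes $\chi(\varphi_1,\dots,\varphi_m)$ for some padding $\tau$.

**Lemma 5.** Let $\chi$ be an $m$-ary operator that is invariant on colored figure-eights. There is a number $n_\chi$, depending only on $\chi$, such that the following holds whenever $|\Gamma|>n_\chi$. If $\sigma$ freezes $\varphi_1,\dots,\varphi_m$, then $\sigma\tau$ freezes $\chi(\varphi_1,\dots,\varphi_m)$ for some padding $\tau$.

**Theorem 2 (Inexpressibility).** Let $O$ be a finite set of operators that are invariant on colored figure-eights. For all sufficiently large primes $p$, no sentence of $L_\mu[O]$ agrees with $\theta_p$ at the hub of every figure-eight. For $O=\emptyset$, this holds for every odd prime $p$.

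*Proof.* Assume $|\Gamma|>n_\chi$ for all $\chi\in O$. We show by induction on $\varphi$ that, for every padding $\sigma$, some $\sigma\tau$ freezes $\varphi$. Let $\varphi=\chi(\varphi_1,\dots,\varphi_m)$. By the induction hypothesis, we can freeze $\varphi_1,\dots,\varphi_m$ one after another. Lemma 4 or Lemma 5 then freezes $\varphi$.

Now let $\sigma$ freeze $\varphi$. The hubs of $\sigma(8(a,b))$ and $\sigma(8(d,d))$ have the same address, so they agree on $\varphi$. The petals of the first system have weights $w(a)$ and $w(b)$, so its hub satisfies $\theta_p$. Both petals of the second system have weight 1. All its holonomies are therefore trivial, and its hub violates $\theta_p$. ∎

## 5 Consequences for Graph Classes and Families

**Theorem 3.** Let $\mathcal C$ be a minor-closed class of finite graphs that contains every union of two cycles with one common vertex.

1. The Janin–Walukiewicz theorem holds on $\mathcal C$ if and only if $\mathcal C$ is the class of all finite graphs.
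2. If $\mathcal C$ is not that class, then for every finite set $O$ of operators invariant on $\mathcal C$, some MSO formula invariant on $\mathcal C$ is not equivalent on $\mathcal C$ to any sentence of $L_\mu[O]$.

*Proof.* The case of all finite graphs is the theorem of [5], with actions encoded by node colors in the usual way. Otherwise, $\mathcal C$ excludes some $K_t$ with $t\ge4$ as a minor. It also contains the underlying graphs of all figure-eights. For sufficiently large $p$, the formula $\theta_p$ is invariant on $\mathcal C$ by Theorem 1 and is not expressible in $L_\mu[O]$ by Theorem 2. Taking $O=\emptyset$ completes the first claim. ∎

The theorem covers outerplanar graphs, series-parallel graphs, planar graphs, and graphs of any bounded genus. It also covers the graphs of treewidth at most $k$, and those of pathwidth at most $k$, for each $k\ge2$.

For recoloring, we can make the property invariant on all finite systems. Say that $P_p$ holds at a node $v$ of $H$ if $H/{\sim},\pi(v)\models\theta_p$.

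**Corollary 1.** For every $k\ge3$ and all sufficiently large primes $p$:

1. $P_p$ is bisimulation-invariant on all finite LTSs.
2. Every HRG whose right-hand sides have at most $k$ nodes can effectively be recolored with $P_p$.
3. No μ-calculus formula, and hence no CTL\* formula, defines $P_p$ on the HRG family of figure-eights.

*Proof.* The first claim follows from the definition. By Theorem 1 with $t=k+1$, the property $P_p$ agrees with the MSO formula $\theta_p$ on all LTSs generated by these grammars. The second claim thus follows from Section 2.2, and the third from Theorem 2. ∎

## 6 Related Work

*Reasoning about graph grammars.* The recoloring problem is due to Pettinau and Matheja [14], who solve it directly for ω-regular properties and CTL\*. They also point out the route to decidability through MSO. The filtering theorem used in Section 2.2 is Courcelle's [6].

*Bisimulation-invariant MSO.* Following [12], positive results were obtained for several classes of finite systems. These include lassos, due to Dawar and Janin (see [2]), and finite trees and systems of bounded Cantor–Bendixson rank, due to Blumensath and Wolf [2]. The class of all finite systems was settled in [5]. We know of no earlier result that decides the question for bounded treewidth or for planar systems. The automaton profiles and idempotents in Lemma 4 are standard tools.

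*Groups and unfoldings.* The idea of using simple groups comes from the group identities of Conway, Krob [13] and Ésik [7]. These describe unfolding by one law for each finite group, and no finite set of laws suffices [1]. Theorem 2 is similar in spirit, but concerns expressive power.

*Covers with restricted shape.* Book and Chandra [4] found regular languages without planar deterministic automata, and Bonfante and Deloup [3] extended this to arbitrary genus. Their lower bounds concern particular automata, whereas Theorem 1 must handle every quotient with holonomy $\Gamma$. It resembles the restrictions on monodromy groups of covers of bounded genus studied by Guralnick and Thompson [9]. The last step of its proof adapts the connection between weak coloring numbers and cops-and-robber games with bounded speed [16].

*Conclusion.* On bounded treewidth $k\ge2$ and on planar systems, bisimulation-invariant MSO is strictly more expressive than the μ-calculus. Three questions are not settled here. First, our property depends on the excluded minor: can one bisimulation-invariant property be recolorable in every HRG and still escape the μ-calculus on some HRG family? Second, our results do not cover treewidth one. Third, Theorem 2 does not cover operators applied to formulae with free fixed-point variables.

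## A Proofs

### A.1 Proof of Lemma 1

Distinct Sylow 2-subgroups intersect trivially. The orders $2(q\pm1)$ are not divisible by four, so a Sylow 2-subgroup meets a dihedral member of $\mathcal M$ in at most two elements. If two dihedral members share more than two elements, then they share a nontrivial element of odd order. By Fact 1(3), its centralizer is the cyclic subgroup of index two in each of them. Both then equal the normalizer of that centralizer.

A proper wild subgroup lies in a Borel subgroup by Fact 1(1). Suppose that it is abelian. If it consists of translations, it is tame. Otherwise, it contains an affine map with a unique fixed point, and all its elements fix that point. It then lies in a cyclic group of order $q-1$ and is tame by Fact 1(3). Both cases contradict wildness. ∎

### A.2 Proof of Lemma 2

Pass to a minimal strongly connected subgraph $D$ with wild holonomy, and fix a node $o$ of it. Every proper strongly connected subgraph of $D$ has tame holonomy. We construct closed walks at $o$ in rounds, starting with no walks and $F=\emptyset$. Let $L$ be the group generated by the weights of the walks constructed so far. We stop when $L$ is wild.

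*One round.* Suppose that $L$ is tame. If $|L|\le2$, put $M=L$. Otherwise, let $M$ be a member of $\mathcal M$ containing $L$.

Let $U$ consist of $o$ and the nodes on the walks constructed so far. For $v\in U\setminus\{o\}$, split one of these walks at a visit to $v$ as $\alpha_v\beta_v$. Let $\alpha_o$ and $\beta_o$ be empty. Then $w(\alpha_v\beta_v)\in M$ for all $v\in U$.

An *excursion* is a nonempty walk $E$ between nodes $v,v'\in U$ that has no interior node in $U$. Its *value* is $w(\alpha_vE\beta_{v'})$. If this value lies in $M$, then so does $w(\alpha_v)w(E)w(\alpha_{v'})^{-1}$. Every closed walk at $o$ is a concatenation of excursions, and its weight is the product of these latter elements. Since the holonomy is wild, some excursion has a value outside $M$.

Take a shortest such excursion $E=v_0e_1v_1\cdots e_nv_n$, and let $g\notin M$ be its value. Our new closed walk is $\alpha_{v_0}E\beta_{v_n}$. It remains to extend $F$ so that $E$ is cheap.

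*Repetitions.* Put $g_j=w(\alpha_{v_0}e_1\cdots e_j)$. A *repetition* is a pair $0<i<j<n$ with $v_i=v_j$. Its *defect* is $\delta=g_jg_i^{-1}$. Cutting out the steps from $i$ to $j$ gives a shorter excursion of value $\delta^{-1}g$, which must lie in $M$. Hence
$$\text{every defect lies in }gM,\text{ and so outside }M.\tag{3}$$

Suppose that repetitions $(i,j)$ and $(i',j')$, with defects $\delta$ and $\delta'$, satisfy $j\le i'$. Cutting out the second gives $\delta'^{-1}g\in M$. Cutting out both gives $\delta^{-1}\delta'^{-1}g\in M$. Then $\delta\in M$, contradicting (3).

Assume for now that there is a repetition, and let $m$ be the largest first coordinate of one. By the previous paragraph, every repetition $(i,j)$ satisfies $i\le m<j$. The closed subwalks of $E$ given by the repetitions thus all pass through $v_m$. Their union $D'$ is strongly connected and avoids $o$, so it has tame holonomy. For each repetition, $e_{m+1}\cdots e_je_{i+1}\cdots e_m$ is a closed walk at $v_m$ in $D'$ of weight $g_m^{-1}\delta g_m$. Therefore all defects lie in one group $M'\in\mathcal M$.

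Fix a defect $\delta_0$, and let $N$ be the group generated by the elements $\delta_0^{-1}\delta$, where $\delta$ ranges over the defects. By (3), we have $N\le M\cap M'$ and $M'\ne M$. Either $|M|\le2$, or $M\in\mathcal M$ and Lemma 1 applies. In both cases, $|N|\le2$.

If there is no repetition, put $N=\{1\}$ and $m=n-1$ instead.

*Extending the flat set.* For the interior nodes of $E$, define
$$S(v_j)=\begin{cases}N g_j & \text{if }0<j\le m,\\ N\delta_0^{-1}g_j & \text{if }m<j<n.\end{cases}$$
This is well defined, because a repetition $(i,j)$ with defect $\delta$ satisfies $i\le m<j$ and $N\delta_0^{-1}g_j=N\delta_0^{-1}\delta g_i=Ng_i$.

Add to $F$ the edges $e_j$ with $1<j<n$ and $j\ne m+1$. They satisfy $S(v_j)=S(v_{j-1})w(e_j)$. Excursions from different rounds have disjoint interiors, so their definitions of $S$ do not conflict. Nodes that never receive a set get $S(v)=\{1\}$. Thus $F$ is flat, and $E$ has cost at most three.

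*Termination.* The group $L$ grows strictly in each round, so $|L|>2$ after two rounds. If a round starts with $|L|>2$, then the new group is not contained in $M$. By Lemma 1, it is not contained in any other member of $\mathcal M$ either, so it is wild. Hence there are at most three rounds. The walks $\alpha_{v_0}$ and $\beta_{v_n}$ are parts of earlier walks. The successive costs are therefore at most $3$, $2\cdot3+3=9$ and $2\cdot9+3=21$. ∎

### A.3 Proof of Lemma 3

We distinguish the two cases of Lemma 1.

*Case $L=\Gamma$.* We use the product theorem [15, Theorem 4 of the arXiv version]: there are absolute constants $c_0,\varepsilon>0$ such that every generating set $B$ of $\Gamma$, symmetric or not, satisfies $B^3=\Gamma$ or $|B^3|\ge c_0|B|^{1+\varepsilon}$.

The powers of $A\cup\{1\}$ grow strictly until they equal $\Gamma$. So a bounded power either equals $\Gamma$ or is a set $B$ with $|B|\ge2$ and $c_0|B|^{\varepsilon/2}\ge1$. From then on, each cubing reaches $\Gamma$ or raises the size at least to the power $1+\varepsilon/2$. As $|\Gamma|<2^{3p}$, we reach $\Gamma$ after $O(\log p)$ cubings.

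Every element of $\Gamma$ is thus the product of a word over $A$ of length $p^{O(1)}$. Let $W$ contain one such word for each element, and let $\Omega_0=\Omega$. The probability in question is $1/|\Omega|$, and $|\Omega|\ge q+1$ by Fact 1.

*Case $L$ nonabelian in a Borel subgroup.* Let $V$ be the group of translations of this Borel subgroup. Choose noncommuting $x,y\in A$. They are not both translations, so we may assume that the multiplier of $x$ is not 1.

Each of the pairs $(xy,\,yx)$ and $(xxy,\,xyx)$ consists of two distinct maps with a common multiplier. For at least one pair, this multiplier $\lambda$ is not 1. Write that pair as $f_i(\xi)=\lambda\xi+\beta_i$ for $i\in\{0,1\}$. For $i_0,\dots,i_{p-1}\in\{0,1\}$, we have
$$f_{i_0}\circ\cdots\circ f_{i_{p-1}}(\xi)=\lambda^p\xi+\beta_0\sum_{j<p}\lambda^j+(\beta_1-\beta_0)\sum_{j<p}i_j\lambda^j .$$
Since $p$ is prime and $\lambda\notin\mathbb F_2$, the elements $1,\lambda,\dots,\lambda^{p-1}$ are linearly independent over $\mathbb F_2$. These $q$ products are therefore distinct and form a coset $Vg$. Let $W$ be the set of the corresponding words. They have length at most $3p$.

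Let $\Omega_0$ be the set of points of $\Omega$ whose stabilizer in $V$ has order at most two. It is $L$-invariant, because $L$ normalizes $V$. By Fact 1, every proper subgroup of $\Gamma$ meets some Sylow 2-subgroup in at most two elements. As the Sylow 2-subgroups are conjugate, $\Omega_0$ is nonempty. Finally, for $\omega\in\Omega_0$, at most two of the $q$ elements of $Vg$ send $\omega$ to a given $\omega'$. ∎

### A.4 Proof of Lemma 4

We begin with notation that is shared with the proof of Lemma 5. Since $\sigma$ freezes $\varphi_1,\dots,\varphi_m$, we can color each position of $\sigma(c)$ by their truth values at that address. This gives a morphism $\hat\sigma$ from $\Sigma^*$ to colored words. It describes the coloring of $\sigma(\tau(H))$ for every padding $\tau$ and figure-eight $H$.

Let $\eta\colon\Sigma^*\to\mathsf M$ be a morphism into a finite monoid, to be chosen below. Let $\mathsf N\le\mathsf M\times\Gamma$ be the image of $h=(\eta,w)$. Choose an idempotent $\iota$ in the minimal ideal of $\mathsf N$. By a standard fact about finite monoids, $\Delta=\iota\mathsf N\iota$ is a group with identity $\iota$. The second component of $\iota$ is 1, so $\Delta$ projects onto $\Gamma$. The images of nonempty words form an ideal of $\mathsf N$, so every $g\in\Delta$ equals $h(z_g)$ for some nonempty word $z_g$.

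*Profiles.* Take a nondeterministic parity automaton that recognizes $\chi$ on colored trees over $\Sigma$, where $a,b$ are unary and $d$ is binary. A branch is accepting if its largest priority occurring infinitely often is even.

The *tree of* a colored word of length $n$ is the finite tree all of whose branches spell that word, followed by unlabeled *ports* at depth $n$. In a run on this tree, the *outcome* of a port is the pair of its state and the largest priority strictly above it, taken to be 0 if $n=0$.

For $z\in\Sigma^*$, let the *profile* $\eta(z)$ be the set of pairs $(s,R)$ such that some run from state $s$ on the tree of $\hat\sigma(z)$ has all its outcomes in $R$. Runs below different ports can be chosen independently. Hence $(s,R)\in\eta(zz')$ iff $(s,R')\in\eta(z)$, where
$$R'=\big\{(s',i)\ \big|\ \big(s',\{(s'',j)\mid(s'',\max(i,j))\in R\}\big)\in\eta(z')\big\}.$$
The profiles thus form a finite monoid, and $\eta$ is a morphism. We use this $\eta$ to define $h$, $\iota$ and $\Delta$.

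*The padding.* Let $Y$ be the concatenation of the words $z_{g^{-1}}z_g$ for all $g\in\Delta$, in any order. Then $h(Y)=\iota$. For every $g\in\Delta$, there is a factorization $Y=Y_gY'_g$ with $h(Y_g)=g^{-1}$ and $h(Y'_g)=g$. Put $\tau(c)=YcY$.

In $\sigma\tau(H)$, call a node a *cut* if it begins a block or begins one of the suffixes $\sigma(Y'_g)$ of a block. All walks from a given cut begin by spelling the same word $\hat\sigma(zYcY)$, where $c\in\Sigma$ and $z$ is empty or one of the words $Y'_g$. Put $f=h(zYc)\,\iota\in\Delta$. After spelling $\hat\sigma(zYcY_f)$, each of these walks is again at a cut. Moreover,
$$h(zYcY_f)=h(zYc)\,\iota\,f^{-1}=\iota .$$
So the unfolding from any cut is tiled by trees of nonempty words, all with the same profile $\rho$, the first component of $\iota$.

*Acceptance at cuts.* Consider the following game. At a state $s$, Eve chooses $R$ with $(s,R)\in\rho$. Adam then chooses $(s',i)\in R$, and play continues at $s'$. A player who cannot move loses. Eve wins an infinite play if the largest $i$ chosen infinitely often is even.

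The unfolding from a cut has an accepting run from $s$ iff Eve wins from $s$. Indeed, a winning strategy builds a run tile by tile, and every branch of this run corresponds to a play following the strategy. Conversely, given an accepting run, Eve plays the exact set of outcomes of the current tile. She then moves to the tile at a port with the outcome chosen by Adam. Hence the set of states that accept the unfolding from a cut depends neither on the cut nor on $H$.

Finally, all walks from an arbitrary node spell the same colored word until they enter the next block, which they do at a cut. This word depends only on the node's address. Therefore acceptance of the node's unfolding depends only on its address. ∎

### A.5 Proof of Lemma 5

Encode a colored figure-eight by the word that lists its hub, its left petal, a separator and its right petal. Indicate a chosen node by a marker in front of it. The edges are MSO-definable in this word. By Büchi's theorem, the encodings in which $\chi$ holds at the chosen node form a regular language. Let $\eta_\chi$ be a morphism into a finite monoid $\mathsf M$ that recognizes it, and put $n_\chi=|\mathsf M|$. We use the notation of Appendix A.4 with $\eta=\eta_\chi\circ\hat\sigma$.

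*The padding.* Since $|\Delta|\ge|\Gamma|>|\mathsf M|$, the projection of $\Delta$ to its first component has a nontrivial kernel. The second components of the kernel form a nontrivial normal subgroup of $\Gamma$. As $\Gamma$ is simple, they form all of $\Gamma$. Consequently, replacing the second component of an element of $\Delta$ by 1 gives another element of $\Delta$.

Choose $x$ with $h(x)=\iota$. For $c\in\Sigma$, choose $y_c$ such that $h(y_c)\in\Delta$ has second component 1 and the same first component as $(\iota\,h(c)\,\iota)^{-1}$. Then $\tau(c)=x\,c\,y_c$ is a padding, and $\eta(\tau(c))$ is the first component of $\iota$. It follows that
$$\eta(y_d\,\tau(u))=\eta(y_d)\quad\text{and}\quad\eta(\tau(u)\,x)=\eta(x)\qquad\text{for all }u\in\Sigma^*.\tag{4}$$

*Dependence on address and region.* Each colored petal of $\sigma\tau(H)$ has the form $\alpha\,\hat\sigma(y_d\,\tau(u)\,x)\,\beta$. Here $u$ is the petal of $H$, and $\alpha,\beta$ are the parts of $\hat\sigma(d)$ after and before the hub position.

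The *region* of a node records whether it is the hub, lies in the left petal or lies in the right petal, and also whether it belongs to the block of the hub. Mark a node and consider the encoding. By (4), deleting all blocks other than those of the hub and the marked node does not change its image under $\eta_\chi$. The remaining word depends only on the address and region of the marked node. So does the truth value of $\chi$.

*Removing the region.* Let $H_0=8(abdab,\,abdab)$. All infinite walks from its hub spell $(dab)^\omega$, so any two of its nodes with the same letter are bisimilar. Hence any two nodes of $\sigma\tau(H_0)$ with the same address are bisimilar, including their colors. Every possible combination of address and region occurs in $\sigma\tau(H_0)$, because both petals of $H_0$ contain all three letters. Since $\chi$ is invariant on colored figure-eights, its truth value does not depend on the region. Thus $\sigma\tau$ freezes $\chi(\varphi_1,\dots,\varphi_m)$. ∎
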